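# A margin-free convergence rate for stochastic $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online and mini-batch $k$-means with learning rate $c'/(t+t_o)$. Tang and Monteleoni proved an $O(1/t)$ rate for datasets on which every stationary solution has a positive margin. Their bound is conditional on an event of high probability, and both the bound and the admissible parameters depend on the smallest margin.

We remove all dependence on the geometry of the data. Let $p$ be the probability that a mini-batch contains a given point, and suppose $c'p>1/2$. On every dataset and from any seeds, the clustering stops changing after a finite time and the centroids converge to a local minimizer. The tail bound on this time and the constant in the conditional $O(1/t)$ rate, measured relative to the seed cost, depend only on the number of points and the parameters of the algorithm. Once $c'$ exceeds a threshold that is also independent of the geometry, the rate holds without conditioning, and we find its exact leading term. The value $1/2$ cannot be lowered, and the second threshold must grow with the number of points.

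## 1 Introduction

Online $k$-means [2] and mini-batch $k$-means [12] replace each pass of Lloyd's algorithm by a small random sample, and they are standard tools for clustering large datasets. Tang and Monteleoni [14] showed that the cost converges at rate $O(1/t)$ under a suitable learning rate. Their guarantee weakens as a data point approaches a bisector of some stationary solution, and it is void when a point lies on one. Does the algorithm need a margin at all? Can one bound serve all datasets of a given size? Can the expectation be taken over all runs? This paper answers these three questions.

Let $X$ be a collection of $n$ points in $\mathbb R^d$, with repetitions allowed. For centroids $C=(c_1,\dots,c_k)$ and a clustering $A=(A_1,\dots,A_k)$ of $X$, possibly with empty clusters, put
$$\phi(C,A)=\sum_r\sum_{x\in A_r}\|x-c_r\|^2,\qquad \phi(C)=\min_A\phi(C,A),\qquad \phi(A)=\min_C\phi(C,A).$$
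Write $\mu(B)$ for the mean of $B$, and $n_r=|A_r|$. Summing over nonempty clusters, we have
$$\phi(C,A)=\phi(A)+\sum_r n_r\|c_r-\mu(A_r)\|^2.\tag{1}$$

> **Algorithm 1 (stochastic $k$-means).** Start from any seeds $C^0$. For $t=0,1,\dots$:
>
> 1. Let $A^t$ assign each point to its nearest centroid in $C^t$, with ties going to the smallest index.
> 2. Draw $m$ points of $X$ uniformly with replacement.
> 3. If some of them lie in $A_r^t$, let $\hat c_r$ be their mean and set $c_r^{t+1}=(1-\eta_t)c_r^t+\eta_t\hat c_r$. Otherwise set $c_r^{t+1}=c_r^t$.

An implementation computes the assignment only for the sampled points. We use the flat learning rate of [14],
$$\eta_t=\frac{c'}{t+1+t_o},\qquad t_o\ge c'.$$

**Notation:** We write $\phi^t=\phi(C^t)$, and $F_t$ for the $\sigma$-field of the first $t$ batches. Put
$$p(j)=1-(1-j/n)^m,\qquad p=p(1),\qquad a=c'p,\qquad b=a-\tfrac12,\qquad \varepsilon=\tfrac1{100}.$$
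We assume $b>0$ except in Proposition 2(a).

The letter $K$ denotes a constant that may change from line to line and depends **only on $n,k,m,c',t_o$**. The same convention applies to $O(\cdot)$ and to "$s$ is large", unless we say otherwise. An event holds *with overwhelming probability* (w.o.p.) in $s$ if, for every $i$, it fails with probability at most $K_is^{-i}$, where $K_i$ may also depend on $i$. The lemmas are stated for large $s$. Non-integer times are rounded up.

## 2 Related work and our contributions

The closest result is Theorem 1 of Tang and Monteleoni [14]. It assumes that no stationary solution has a data point on a bisector (their Assumption A), which yields a radius $r_{\min}>0$ depending on the dataset. It takes seeds in the convex hull of $X$ and requires, among other conditions,
$$c'>\frac{\phi_{\max}}{(1-e^{-m/n})\,r_{\min}\,\phi_{opt}},\qquad t_o\ge768(c')^2\Big(1+\frac1{r_{\min}}\Big)^2n^2\ln^2\frac1\delta .$$
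Here $\phi_{\max}$ and $\phi_{opt}$ are the largest and smallest costs. The conclusion is $E[\phi^t-\phi(A^*)\mid G(A^*)]=O(1/t)$, for events $G(A^*)$ of total probability at least $1-\delta$. Since $r_{\min}$ can be arbitrarily small, no choice of $c'$ and $t_o$ meets these requirements for all datasets of a given size.

**Other analyses of $k$-means.** MacQueen [7] and So, Mahajan and Dasgupta [13] prove asymptotic results, without rates, for data drawn from a density. Schwartzman [11] and Jourdan and Schwartzman [5] bound the time until an early-stopping rule fires, using large batches and a learning rate that does not decay. For batch $k$-means, Pokojovy, Jobe and Lacoste-Julien [9] bound the smallest stationarity gap among the first $t$ iterates by $O(1/t)$, uniformly in the data. These two kinds of bound concern the progress available in one step. We bound the distance from the cost of the last iterate to its limit.

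Batch $k$-means stops within $k^n$ steps on any dataset, because it never returns to a clustering, and it can need exponentially many steps [15]. Our Theorem 1 is a stochastic counterpart of this termination bound. Har-Peled and Sadri [4] bound running times by charging reassignments to decreases in cost. They also give a slow example with two centroids on a line, and our lower bound uses a chain in the same spirit.

**Escaping unstable points.** The principle that noise prevents convergence to unstable points is classical; see Pemantle [8]. For nonsmooth objectives, Schechtman [10] proves avoidance under a density-like assumption on the noise. Li and Hu [6] prove it for Gaussian noise and show that it can fail for bounded noise. The noise of Algorithm 1 takes finitely many values, and we need escape bounds that are uniform over datasets, so we argue directly.

**Our contributions.** Theorem 2(a) gives the conclusion of [14, Theorem 1] for every dataset, all seeds, every $t_o\ge c'$ and every $c'>1/(2p)$. This range contains the one in [14]. The constant is independent of the margins, the spread and the dimension. Theorem 2(b) removes the conditioning for $c'\ge c_0(n,k,m)$ and gives the exact leading term with a uniform $O(1/t^2)$ remainder. Both rest on Theorem 1, which bounds the time of the last reassignment. Proposition 2 shows that lower bounds on $c'$ are needed in both parts.

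Two tools are adapted from earlier work. Lemma 2 is a pathwise form of the expected-descent inequality of [14], and it uses exponential moments as in [1, 14]. The treatment of the variance recursion in the proof of Theorem 2, including the role of $1/2$, goes back to Chung [3].

## 3 Subsystems, descent, and fixed clusters

This section sets up the objects used in the analysis. The proofs are in Appendix A.

### 3.1 Subsystems

A group of centroids that stops exchanging points with the others evolves on its own. This allows an induction on the number of centroids.

**Definition 1 (Systems).** A *system* consists of a subcollection $Y\subset X$, a nonempty set $S\subset[k]$ of centroids, a starting time and starting positions. It runs Algorithm 1 with the batches drawn from $X$, ignoring samples outside $Y$. It *splits by time $u$* if, for some nonempty proper subset $S'\subset S$, the collection of points assigned to centroids in $S'$ is the same for all $t\ge u$.

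When we discuss a system, $C^t$, $A^t$ and $\phi^t$ refer to that system, and we assume that it has started by time $s$. Starting positions that depend on earlier batches are handled by conditioning. A centroid *serves* the points assigned to it.

**Lemma 1.** Suppose that from time $u$ on every point is within $\rho$ of its centroid, and that $Y$ is divided into groups at mutual distances greater than $3\rho$. Then each centroid serves at most one group over all times $t\ge u$. If the groups have diameter at most $\nu$, each centroid stays within $3\rho+\nu$ of its position at time $u$.

### 3.2 Descent toward a finite set of levels

Define the *gap*
$$\Gamma_t=\phi^t-\phi(A^t)=\sum_r n_r\|c_r^t-\mu(A_r^t)\|^2 .$$
Put $\lambda=p+1/(2c')$, so that $\lambda<2p$ and $c'\lambda=1+b$.

**Lemma 2.** For any system, w.o.p. in $s$,
$$\phi^t+\lambda\sum_{j=u}^{t-1}\eta_j\Gamma_j\le(1+u^{\varepsilon/2-1})\,\phi^u\qquad\text{for all }s\le u\le t.\tag{2}$$
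For Algorithm 1 itself, $E[(\phi^t)^2]\le K(\phi^0)^2$ for all $t$.

**Lemma 3.** Suppose (2) holds and $\phi(A^t)\le v$ for all $t\ge s$. Then for all $t\ge s$,
$$\phi^t-v\le K\big(\phi^s(s/t)^{1+b/2}+v\,t^{\varepsilon/2-1}\big).$$

### 3.3 Centroids that follow fixed clusters

Fix a time $s$ and disjoint nonempty collections $B_r\subset X$, $r\in W$. A centroid $z_r$ *follows* $B_r$ from time $s$ if it is updated as in Algorithm 1 with $B_r$ in place of $A_r^t$.

Let $I_r^t$ indicate that the batch of step $t$ meets $B_r$. In that case let $\zeta_r^t$ be the mean of the samples in $B_r$ minus $\mu(B_r)$, and otherwise let $\zeta_r^t=0$. With $\Pi_r(u,t)=\prod_{j=u}^{t-1}(1-\eta_jI_r^j)$, we have
$$z_r^t-\mu(B_r)=\Pi_r(s,t)\big(z_r^s-\mu(B_r)\big)+w_r^t,\qquad w_r^t=\sum_{j=s}^{t-1}\eta_j\Pi_r(j+1,t)\,\zeta_r^j.\tag{3}$$
For fixed vectors $g_r$, put
$$L_t=\sum_{r\in W}\langle g_r,w_r^t\rangle,\qquad \sigma=\max_{r\in W}\max_{y\in B_r}|\langle g_r,y-\mu(B_r)\rangle|.$$

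**Lemma 4.** There is $\kappa=\kappa(n,m,c')\in(0,1/5]$, bounded below by a positive function of $n,m$ when $b\ge1$, with the following property. There is an event $R$, holding w.o.p. in $s$, such that:

(a) On $R$, for all $t\ge s$ and $r\in W$,
$$\Pi_r(s,t)\le K(s/t)^a,\qquad \|w_r^t\|\le K\operatorname{diam}(B_r)\,t^{-1/2}\ln t,\qquad |L_t|\le\sigma t^{-1/2}\ln t .$$

(b) If $\sigma>0$ and $s\le u<u'$, then
$$\Pr\big(R,\ \text{and } L_t\ge-\kappa\sigma\sqrt{\eta_t}\text{ for all }t\in[u,u']\big)\le K(u/u')^{\kappa c'}.$$

The same $\sigma$ appears in both parts. A margin that survives the fluctuations in (b) at early times is therefore too large to be crossed at late times, by (a).

## 4 Convergence analysis of stochastic $k$-means

We first show that when the cost stalls for a long time, some cluster becomes permanent. We then deduce the main theorems. The proofs are in Appendices B and C.

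### 4.1 Plateaus

Consider a system with $\operatorname{diam}Y=1$. Let $V\subset[0,n]$ be the set of values $\phi(A)$ over all its clusterings, and let
$$\mathcal D=\{\|x-\mu(B)\|:x\in Y,\ \emptyset\ne B\subset Y\}\ \cup\ \{|v-v'|:v,v'\in V\}.$$
Put $\theta=4/b$ and $s_i=s^{(1+\theta)^i}$. The interval $[s,s_4]$ is called a *round*.

**Definition 2 (Separated rounds and plateaus).** A round is *separated* if each element of $\mathcal D$ is either *large*, meaning at least $s^{-\varepsilon}$, or *negligible*, meaning at most $\nu=s_4^{-10}$. A round is a *plateau* if, for some $v\in V$ and all $t\in[s_1,s_4]$,
$$\phi(A^t)\le v,\qquad|\phi^t-v|\le t^{\varepsilon-1},\qquad\sum_{j=t}^{s_4-1}\eta_j\Gamma_j\le t^{\varepsilon-1},\qquad\phi^t\ge\frac1{100n^2}.\tag{4}$$

Separation is not an assumption on the data. The size of $\mathcal D$ is bounded in terms of $n$ and $k$, so the pigeonhole principle supplies separated rounds for every dataset.

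**Lemma 5.** For each separated round there is an event $\mathcal E\in F_{s_4}$ with $\Pr(\mathcal E\mid F_s)\le Ks^{-\kappa}$ such that the following holds w.o.p. in $s$. If the round is a plateau and $\mathcal E$ does not occur, then for some $r$ the cluster $A_r^t$ is the same for all $t\ge s_4$.

**Proposition 1.** There are an integer $\Lambda\ge2$ and a number $q>0$, depending only on $n,k,m,c'$, with the following property. Every system with at least two centroids that starts at time $s\ge1$ splits by time $s^\Lambda$ with probability at least $1-Ks^{-q}$. For fixed $n,k,m$, as $c'\to\infty$, $\Lambda$ stays bounded and $q\to\infty$.

### 4.2 Proof outline and main theorems

By Lemmas 2 and 3, in each round the cost passes below a level of $V$, or reaches a plateau, or becomes so small that Lemma 1 splits the system. There are at most $k^n$ levels. On a plateau, a near tie at a point far from its centroid is unlikely, because it would soon push the cost below the current level. Without such ties, Lemma 4 forces margins that the later noise cannot cross. One cluster is then permanent, and we repeat the argument with fewer centroids.

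Let $T$ be the least $u$ such that $A^t=A^u$ for all $t\ge u$, with $T=\infty$ if there is none.

**Theorem 1.** Suppose $c'p>1/2$. There is $\gamma=\gamma(n,k,m,c')>0$ such that, for every $d$, every dataset of $n$ points in $\mathbb R^d$ and all seeds,
$$\Pr(T>t)\le Kt^{-\gamma}\qquad(t\ge1).$$
For fixed $n,k,m$, we have $\gamma\to\infty$ as $c'\to\infty$.

Almost surely $C^t$ converges to a local minimizer $C^\infty$ of $\phi$. Each nonempty cluster of $A^\infty=A^T$ has its mean as its limiting centroid, and no point at positive distance from its limiting centroid is tied between two centroids.

Write $\phi^\infty=\phi(C^\infty)=\phi(A^\infty)$. Let $h(j)=E[\mathbf 1\{Z\ge1\}/Z]$ for $Z\sim\mathrm{Binomial}(m,j/n)$, and define
$$H(A)=\sum_{r:\,n_r>0}\frac{(c')^2\,h(n_r)}{2c'p(n_r)-1}\sum_{x\in A_r}\|x-\mu(A_r)\|^2.$$

**Theorem 2.** The following hold for every $d$, every dataset of $n$ points in $\mathbb R^d$ and all seeds, with $K=K(n,k,m,c',t_o)$.

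(a) Suppose $c'p>1/2$ and $0<\delta<1$. There are disjoint events $G(A^*)\subset\{A^\infty=A^*\}$, of total probability at least $1-\delta$, each of which satisfies
$$E\big[\,|\phi^t-\phi(A^*)|\ \big|\ G(A^*)\big]\le K\delta^{-1-1/\gamma}\,\frac{\phi^0}{t}\qquad(t\ge1).$$

(b) There is $c_0=c_0(n,k,m)$ such that, for all $c'\ge c_0$,
$$\Big|\,E|\phi^t-\phi^\infty|-\frac{E\,H(A^\infty)}{t}\,\Big|\le K\frac{\phi^0}{t^2}\qquad(t\ge1).$$
The same bound holds with $E[\phi^t-\phi^\infty]$ in place of $E|\phi^t-\phi^\infty|$.

**Remark:** We have $p(j)/m\le h(j)\le p(j)$. Hence $\frac{c'}{2m}\phi(A)\le H(A)\le c'\phi(A)$ when $a\ge1$, as is the case in part (b). In particular,
$$E|\phi^t-\phi^\infty|\le \frac{c'\,E\phi^\infty}{t}+K\frac{\phi^0}{t^2},$$
and the order $1/t$ is exact unless $\phi^\infty=0$ almost surely.

**Proposition 2.** Let $k=2$ and $d=1$.

(a) If $c'p<1/2$ and $n\ge2$, there are a dataset and seeds for which $t(\phi^t-\phi^\infty)\to\infty$ almost surely.

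(b) If $c'p>1/2$ and $n\ge3+(4c'+1)\ln(2c')$, there are a dataset and seeds for which $\limsup_t\,t\,E|\phi^t-\phi^\infty|=\infty$.

**Remark:** By (a) and Fatou's lemma, no conditioning restores the rate below the threshold $1/2$. By (b), $c_0(n,2,m)$ must be $\Omega(n/\ln n)$ for every $m$. When $m\ge n$, the choice $c'=1$ already satisfies $c'p>1/2$, so the conditioning in Theorem 2(a) cannot be dropped in general.

## 5 Discussion and open problems

The $O(1/t)$ rate of stochastic $k$-means needs no margin, and it holds uniformly over all datasets of a given size. Our constants are very large, however. The value of $c_0$ obtained from the proof is doubly exponential in $n$, while the lower bound is only of order $n/\ln n$. What is the true growth of $c_0$?

We have also treated only the flat learning rate, since Lemma 2 uses one deterministic rate for all centroids. Does a tail bound independent of the geometry hold for the count-based rate of [2, 12]?

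## Appendix A: proofs for Section 3

**Proof of Lemma 1.** A centroid that serves a group is within $\rho$ of it, and it moves by at most $\rho$ in that step. Before and after the step it is therefore within $2\rho$ of this group, and more than $\rho$ from every other group. It cannot serve another group, and it does not move until it serves the same group again. This proves the first claim. For the second, note also that a centroid does not move between time $u$ and the first time it serves a point. ∎

**Proof of Lemma 2.** Let $\delta_r=c_r^{t+1}-c_r^t$. By (1),
$$\phi^{t+1}\le\phi(C^{t+1},A^t)=\phi^t+2\sum_rn_r\langle c_r^t-\mu(A_r^t),\delta_r\rangle+\sum_rn_r\|\delta_r\|^2 .$$
We have $\|\delta_r\|\le\eta_t\sqrt{\phi^t}$. Given their number, the samples in $A_r^t$ are independent and uniform on $A_r^t$, so
$$E[\delta_r\mid F_t]=\eta_t\,p(n_r)\big(\mu(A_r^t)-c_r^t\big).\tag{5}$$
The linear term thus has conditional mean at most $-2p\eta_t\Gamma_t$. By Cauchy–Schwarz its absolute value is at most $2\eta_t\sqrt{n\Gamma_t\phi^t}$. Hence
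$$\phi^{t+1}\le(1+n\eta_t^2)\phi^t-2p\eta_t\Gamma_t+\xi_t,$$
where, given $F_t$, the variable $\xi_t$ is centered and lies in an interval of length $4\eta_t\sqrt{n\Gamma_t\phi^t}$.

Drop the negative term, square, and use $\Gamma_t\le\phi^t$. This gives $E[(\phi^{t+1})^2\mid F_t]\le(1+K\eta_t^2)(\phi^t)^2$, which proves the moment bound.

Now fix $u$ and condition on $F_u$. If $\phi^u=0$, nothing moves. Otherwise rescale so that $\phi^u=1$, and stop the process when $\phi^t$ first exceeds $2$. Let $\beta=(2p-\lambda)/(4n\eta_u)$. Before stopping, Hoeffding's lemma gives
$$E[e^{\beta\xi_t}\mid F_t]\le e^{4n\beta^2\eta_t^2\Gamma_t}\le e^{\beta(2p-\lambda)\eta_t\Gamma_t}.$$
So the stopped process $e^{\beta U_t}$ is a supermartingale, where
$$U_t=\phi^t+\sum_{j=u}^{t-1}(\lambda\eta_j\Gamma_j-2n\eta_j^2).$$
By the maximal inequality, the stopped $U_t$ stays below $1+u^{\varepsilon/2-1}/2$, except with probability $\exp(-u^{\varepsilon/2}/K)$. Also $2n\sum_{j\ge u}\eta_j^2\le u^{\varepsilon/2-1}/2$ for large $u$. Outside the exceptional event the process is therefore never stopped, and (2) holds for this $u$. A union bound over $u\ge s$ completes the proof. ∎

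**Proof of Lemma 3.** Choose $\omega>0$ so small that
$$1+(1+b)\ln(1+\omega)>(1+\omega)^{1+b/2}.$$
Let $u\ge s$ and $t=\lceil(1+\omega)u\rceil$. For $u\le j\le t$, inequality (2) gives
$$\Gamma_j\ge\phi^j-v\ge\phi^t-v-2u^{\varepsilon/2-1}\phi^u.$$
Substituting this into (2), we get
$$\Big(1+\lambda\sum_{j=u}^{t-1}\eta_j\Big)(\phi^t-v)\le\phi^u-v+Ku^{\varepsilon/2-1}\phi^u .$$
The first factor tends to $1+(1+b)\ln(1+\omega)$ as $u\to\infty$. Put $y_t=\max(\phi^t-v,0)$ and use $\phi^u\le y_u+v$. For large $u$ we obtain
$$t^{1+b/2}y_t\le u^{1+b/2}y_u+Kv\,u^{(b+\varepsilon)/2}.$$
Iterate this from $s$. The error terms grow geometrically, so their sum is at most $K$ times the last one. This proves the claim along the sequence of times, and (2) extends it to the times in between. ∎

**Proof of Lemma 4.** Let $\mathcal G$ record, for every sample drawn from step $s$ on, which $B_r$ contains it, if any. Given $\mathcal G$, the weights $\Pi_r$ are fixed and the $\zeta_r^j$ are independent and centered. Let $R_0\in\mathcal G$ be the event that
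$$\Big|\sum_{j=u}^{t-1}\eta_j\big(I_r^j-p(|B_r|)\big)\Big|\le p/2\qquad\text{for all }r\in W\text{ and }s\le u\le t.$$
By Hoeffding's maximal inequality, $R_0$ holds w.o.p. Comparison with an integral gives
$$c'\ln(\eta_u/\eta_t)\le\sum_{j=u}^{t-1}\eta_j\le2c'\ln(\eta_u/\eta_t).\tag{6}$$
Hence, on $R_0$,
$$\Pi_r(u,t)\le2(\eta_t/\eta_u)^a\qquad(s\le u\le t).\tag{7}$$
From now on we condition on $\mathcal G$ and assume $R_0$. If $\sigma=0$ then $L_t=0$, so we may normalize $\sigma=1$. Then $|\langle g_r,\zeta_r^j\rangle|\le1$.

*Part (a).* By (7) and $a>1/2$, the squared coefficients in $L_t$ sum to at most $Kt^{-2a}\sum_{j\le t}j^{2a-2}\le K/t$. Hoeffding's inequality gives
$$\Pr(|L_t|>t^{-1/2}\ln t\mid\mathcal G)\le2e^{-(\ln t)^2/K},$$
and we sum over $t\ge s$. The vector $w_r^t$ lies in the span of $B_r-\mu(B_r)$, which has dimension at most $n$. Applying the same bound along an orthonormal basis of this span controls $\|w_r^t\|$. Let $R$ be the part of $R_0$ on which all these bounds hold.

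*Part (b).* Choose $u=u_0<u_1<\dots<u_\ell\le u'$ greedily, so that $\sum\eta_j\in[1,2]$ on each block $[u_{i-1},u_i)$. By (6), $\ell\ge(c'/2)\ln(u'/u)-K$. Put $U_i=L_{u_i}/\sqrt{\eta_{u_i}}$ for $1\le i\le\ell$.

We first bound $\sum|U_i|$ from below. Take an $r$ attaining $\sigma$. On block $i$ we have:

- $\sum\eta_jI_r^j\ge p/2$;
- $\Pi_r(j+1,u_i)\ge e^{-4}$;
- $\operatorname{Var}\langle g_r,\zeta_r^j\rangle\ge1/(nm)$ whenever $I_r^j=1$.

The contribution of block $i$ to $U_i$ therefore has variance at least $\kappa_1^2=e^{-8}p/(2nm)$. It is a sum of independent terms, each of size at most $Ks^{-1/2}$. By the Berry–Esseen theorem, it lies in any given interval of length $\kappa_1$ with probability at most $(2\pi)^{-1/2}+Ks^{-1/2}\le1/2$. So, given the noise before block $i$, we have $|U_i|\ge\kappa_1/2$ with probability at least $1/2$. The Azuma–Hoeffding inequality yields
$$\sum_i|U_i|\ge\kappa_1\ell/8,\quad\text{except with probability }e^{-\ell/8}.\tag{8}$$

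Next we bound $\sum U_i$ from above. By (6), $\eta_{u_{i+1}}\le e^{-1/(2c')}\eta_{u_i}$. Put $D=1+2c'/b$. By (7), the coefficient of $\langle g_r,\zeta_r^j\rangle$ in $\sum_iU_i$ is at most
$$3\sqrt{\eta_j}\sum_{i:\,u_i>j}(\eta_{u_i}/\eta_{j+1})^b\le3D\sqrt{\eta_j}\,\min\{1,(\eta_u/\eta_{j+1})^b\}.$$
The squares of these coefficients sum to at most $9nD^2(2\ell+K)$. By Hoeffding's inequality,
$$\sum_iU_i<\kappa_1\ell/16,\quad\text{except with probability }Ke^{-\kappa_2\ell},\tag{9}$$
where $\kappa_2$ is an absolute constant times $\kappa_1^2/(nD^2)$.

If every $U_i\ge-\kappa_1/32$, then $\sum|U_i|\le\sum U_i+\kappa_1\ell/16$, so (8) or (9) fails. This proves (b) with $\kappa=\min\{\kappa_1/32,\ \kappa_2/2,\ 1/16\}$. When $b\ge1$ we have $D\le1+3/p$, which gives the stated lower bound on $\kappa$. ∎

## Appendix B: proofs of Lemma 5 and Proposition 1

We use two elementary facts. First, for nonempty $B$ and any points $c,\tilde c$,
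$$\sum_{y\in B}\big(\|y-\tilde c\|^2-\|y-c\|^2\big)=|B|\big(\|\mu(B)-\tilde c\|^2-\|\mu(B)-c\|^2\big).\tag{10}$$
Second, suppose $\operatorname{diam}Y=1$ and a centroid is at distance $\rho$ from $x\in Y$ at time $t$. Then it moves by at most $\eta_t(\rho+1)$ in that step, and its distance from $x$ never afterwards exceeds $\max(\rho,1)$.

### Proof of Lemma 5

Call a time $t$ *calm* if $\Gamma_t\le2t^{\varepsilon-1}$. At a calm time, each centroid with a nonempty cluster is within $2t^{(\varepsilon-1)/2}$ of the mean of that cluster, and so within $2$ of every point of $Y$.

On a plateau, write $\Gamma_t=(\phi^t-v)+(v-\phi(A^t))$. The second term belongs to $\mathcal D$. Hence
$$\text{each }t\in[s_1,s_4]\text{ is calm or has }\Gamma_t\ge s^{-\varepsilon}/2.\tag{11}$$
Combined with the third condition in (4), this shows that, for $t\in[s_1,s_4/2]$,
$$\text{at most }Kt^{2\varepsilon}\text{ times in }[t,3t/2]\text{ are not calm.}\tag{12}$$

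**Step 1: near ties are unlikely on a plateau.** Call a time $u$ *critical* if it is calm and there are $x\in A_r^u$ and $j\ne r$ such that $\|x-\mu(A_r^u)\|$ is large and
$$\|x-c_j^u\|^2-\|x-c_r^u\|^2\le u^{2\varepsilon-1}.$$
Let $\mathcal E_1$ be the event that the round is a plateau and $[s_1,s_4/2]$ contains a critical time.

The first critical time $u$ in this interval is a stopping time. Condition on $F_u$ and fix a corresponding pair $x,r$. For $u\le t\le u+\sqrt u$, define
$$f_t=\|x-c_r^t\|^2-\min_{j\ne r}\|x-c_j^t\|^2 .$$
Then $f_u\ge-u^{2\varepsilon-1}$. During this period, the centroids of the nonempty clusters of $A^u$ move by at most $Ku^{-1/2}$. Reassigning only $x$ in $A^u$ and using (1), we get
$$\phi^t\le\phi(C^t,A^u)-f_t\le\phi(A^u)+Ku^{\varepsilon-1}-f_t .$$
On a plateau this forces $f_t\le Ku^{\varepsilon-1}$.

Let $j(t)$ be the smallest index attaining the minimum in $f_t$. Let $d_t$ be the change in $\|x-c_r\|^2-\|x-c_{j(t)}\|^2$ during step $t$, with $j(t)$ held fixed. Then $f_{t+1}\ge f_t+d_t$. Both centroids are within $3$ of $x$, so $|d_t|\le K/u$. By (5),
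$$|E[d_t\mid F_t]|\le K\big(\sqrt{\Gamma_t}/u+u^{-2}\big),$$
which is at most $Ku^{(\varepsilon-3)/2}$ at calm times.

Throughout the period, $x$ is at distance at least $u^{-\varepsilon}/2$ from every centroid, and it is served by $r$ or by $j(t)$. With probability at least $n^{-m}$ the batch consists of $m$ copies of $x$. In that case only the centroid serving $x$ moves, and $|d_t|\ge\eta_tu^{-2\varepsilon}/4$. So at calm times
$$\operatorname{Var}(d_t\mid F_t)\ge u^{-2-4\varepsilon}/K.$$

Consider the martingale with increments $d_t-E[d_t\mid F_t]$ over this period. On a plateau, (12) gives $\sum_t|E[d_t\mid F_t]|\le Ku^{2\varepsilon-1}$. By the bounds on $f$, the martingale then stays below $Ku^{2\varepsilon-1}$. By (12) again, its predictable quadratic variation reaches $u^{-3/2-4\varepsilon}/K$. Lemma 6 in Appendix D bounds the probability of this by $Ku^{4\varepsilon-1/4}$. Therefore
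$$\Pr(\mathcal E_1\mid F_s)\le Ks^{-1/5}.$$

**Step 2: without near ties, wide clusters persist.** Call a cluster *wide* if one of its points is at a large distance from its mean. In any other cluster, all points are within $\nu$ of the mean.

Assume that the round is a plateau and that $\mathcal E_1$ fails. Let $t\in[s_1,s_4/2]$ be calm. Suppose that in step $t$ a point $y$ passes between a wide cluster $r$ and another cluster $j$, in either direction. Then $\|y-c_r^t\|$ and $\|y-c_j^t\|$ are at most $3$ and differ by at most $K/t$. There are two cases.

- If $y$ is at a large distance from the mean of its cluster at time $t$, then $t$ is critical.
- Otherwise that distance is negligible. Then $y$, $c_r^t$, $c_j^t$ and $\mu(A_r^t)$ are within $Kt^{(\varepsilon-1)/2}$ of one another. Apply (10) with $B=A_r^t$, $c=c_r^t$ and $\tilde c=c_j^t$. Every term on the left is nonnegative, and the right side is at most $Kt^{\varepsilon-1}\le t^{2\varepsilon-1}$. Since $A_r^t$ is wide, $t$ is again critical.

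Both cases are excluded, so the wide clusters do not change in step $t$.

The remaining points are within $Kt^{(\varepsilon-1)/2}$ of their centroids at times $t$ and $t+1$, so no new wide cluster appears. Thus $|\phi(A^{t+1})-\phi(A^t)|\le n\nu^2$. By (4) and (11), $t+1$ is calm.

By (12) there is a calm time in $[s_1,2s_1]$. By induction, all times in $[2s_1,s_4/2]$ are calm and have the same wide clusters. There is at least one wide cluster, by the last condition in (4).

**Step 3: a decoupled process.** Whenever $2s_1$ is calm, make the following construction, conditionally on $F_{2s_1}$. Let $B_r$, $r\in W$, be the wide clusters at time $2s_1$, and let $Y'$ consist of the other points. Start a process $Z^t=(z_j^t)$ from $C^{2s_1}$. Each centroid $r\in W$ follows $B_r$, and the other centroids, if any, run as a system on $Y'$. Then $Z=C$ for as long as $A_r^t=B_r$ for all $r\in W$. The estimates below hold w.o.p.

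Let $\psi^t$ be the cost of the system on $Y'$. It starts at most $Ks_1^{\varepsilon-1}$, and by Lemma 2 it never more than doubles. So this system never has a wide cluster, and Lemma 3 applies with $v=n\nu^2$. Since $\theta b=4$,
$$\psi^t\le K\big(s_1^{\varepsilon-1}(s_1/t)^{1+b/2}+\nu^2\big)\le\frac K{st}\qquad(s_2\le t\le s_4).\tag{13}$$
Distances between data points belong to $\mathcal D$. Hence $Y'$ divides into groups of diameter at most $\nu$, at mutual distances at least $s^{-\varepsilon}$. By (2) and Lemma 1, for $t\in[s_2,s_4]$, each centroid outside $W$ stays forever within $K(st)^{-1/2}$ of its position at time $t$.

For $r\in W$, put $\mu_r=\mu(B_r)$ and take $w_r^t$ from (3) with starting time $2s_1$. For $j\notin W$, put $\mu_j=z_j^{s_4}$ and $w_j^t=0$. For $t\ge s_2$, the first term on the right of (3) has norm at most
$$K(s_1/t)^as_1^{(\varepsilon-1)/2}\le K(st)^{-1/2}.$$
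Write $\bar t=\min(t,s_4)$. For every centroid $j$ and all $t\ge s_2$, we now have
$$\|z_j^t-\mu_j-w_j^t\|\le K(s\bar t)^{-1/2},\qquad\|w_j^t\|\le Kt^{-1/2}\ln t.\tag{14}$$

A *test* is a triple $(x,r,j)$ with $r\in W$, $j\ne r$, $x\in B_r$ and $\|x-\mu_r\|$ large. To each test attach
$$M=\|x-\mu_j\|^2-\|x-\mu_r\|^2,\qquad L_t=2\langle x-\mu_r,w_r^t\rangle-2\langle x-\mu_j,w_j^t\rangle .$$
The second term of $L_t$ vanishes for $j\notin W$. So $L_t$ has the form considered in Lemma 4, with $F_{2s_1}$-measurable vectors $g$. Taking $y=x$ in the definition of $\sigma$ shows that $\sigma\ge s^{-2\varepsilon}$.

Let $\mathcal E_2$ be the event that $2s_1$ is calm and some test has $L_t\ge-\kappa\sigma\sqrt{\eta_t}$ throughout $[s_2,s_3]$. Since $c'\theta\ge4$, Lemma 4(b) gives $\Pr(\mathcal E_2\mid F_s)\le Ks^{-\kappa}$. We set $\mathcal E=\mathcal E_1\cup\mathcal E_2$, which belongs to $F_{s_4}$.

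**Step 4: the wide clusters are permanent.** Assume that the round is a plateau and that $\mathcal E$ fails. By Step 2, $Z=C$ on $[2s_1,s_4/2]$. We claim that every test satisfies
$$M\ge s^{-2\varepsilon}s_3^{-1/2}/K,\qquad\text{and}\qquad\|x-z_r^t\|<\|x-z_j^t\|\ \text{ for all }t\ge s_4/2.\tag{15}$$

If $\|x-\mu_j\|>2$, both statements follow from $\|x-\mu_r\|\le1$ and (14). Otherwise, expand the squares using (14) and $\sigma\ge s^{-2\varepsilon}$. For $t\ge s_2$ this gives
$$\|x-z_j^t\|^2-\|x-z_r^t\|^2=M+L_t+O\big(\sigma s^{-1/4}\bar t^{-1/2}\big).$$
Since $\mathcal E_2$ fails, $L_t<-\kappa\sigma\sqrt{\eta_t}$ at some $t\in[s_2,s_3]$. At that time $r$ serves $x$, so the left side is nonnegative. Hence $M\ge\sigma s_3^{-1/2}/K$. For $t\ge s_4/2$, Lemma 4(a) bounds the last two terms by $K\sigma s_4^{-1/2}\ln s_4$. This is less than $M$, because $s_4=s_3^{1+\theta}$. The claim follows.

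It remains to treat the points that occur in no test. Let $r\in W$ and $j\ne r$, and apply (10) with $B=B_r$, $c=\mu_r$ and $\tilde c=\mu_j$. The points of $B_r$ at a large distance from $\mu_r$ obey (15), and there is at least one of them. Each other point contributes at least $-\nu^2$. It follows that
$$\|\mu_r-\mu_j\|\ge s_4^{-1/3}.$$
By (14), $\|z_r^t-z_j^t\|\ge s_4^{-1/3}/2$ for all $t\ge s_4/2$.

A point that occurs in no test either lies in some $B_r$ within $\nu$ of $\mu_r$, or lies in $Y'$. By (14), or by (13) and (2), at all times $t\ge s_4/2$ it is within $Ks_4^{-1/2}\ln s_4$ of the centroid that serves it in the decoupled process. This is much less than the separation just found.

Thus, for every $t\ge s_4/2$, the nearest-centroid clustering of $Z^t$ gives each $r\in W$ exactly the cluster $B_r$. By induction on $t$, we have $C^t=Z^t$ and $A_r^t=B_r$ for all such $t$. ∎

### Proof of Proposition 1

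We may assume that $s$ is large. If $Y$ is empty or has diameter zero, the clustering never changes. Otherwise rescale so that $\operatorname{diam}Y=1$. We work on the event (2).

**Distant centroids.** Fix $x\in Y$. W.o.p. the batch of some step $t\in[s,2s)$ consists of $m$ copies of $x$. Let $r$ serve $x$ at that time, at distance $\rho$.

Suppose $\eta_t\rho>2$. From then on, $c_r$ is within $(1-\eta_t)\rho+1<\rho-1$ of every point of $Y$. The other centroids are at distance at least $\rho-1$ from every point, so they never serve a point again, and the system has split.

We may therefore assume $\rho\le2/\eta_t$. Then (2) gives $\phi^u\le Ks^2$ for all $u\ge2s$.

**Small cost.** Since $\operatorname{diam}Y=1$, the graph joining points at distance less than $1/n$ is disconnected. So $Y$ divides into two nonempty groups at distance at least $1/n$.

Suppose $\phi^u<1/(100n^2)$ at some time $u\ge s$. By (2), Lemma 1 applies with $\rho=\sqrt2/(10n)$. The centroids that serve the first group at some time $t\ge u$ then form a set $S'$ as in Definition 1, and the system splits by time $u$.

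**Choice of rounds.** Put
$$N=k^n,\qquad N'=n2^n+N^2,\qquad J=\lceil b\rceil,\qquad\Lambda_1=(1+\theta)^{4(N+J)}.$$
Then $|V|\le N$ and $|\mathcal D|\le N'$. Consider $\tau=s^{2(10\Lambda_1/\varepsilon)^i}$ for $i=0,\dots,N'$. The corresponding intervals $(\tau^{-10\Lambda_1},\tau^{-\varepsilon})$ are disjoint, so one of them misses $\mathcal D$. Fix this $\tau$, which is not random.

The interval $[\tau,\tau^{\Lambda_1}]$ consists of $N+J$ consecutive rounds, and all of them are separated. They end by time $s^\Lambda$, where
$$\Lambda=\big\lceil2\Lambda_1(10\Lambda_1/\varepsilon)^{N'}\big\rceil.$$

**Counting plateaus.** For $t\ge\tau$, let $v_t$ be the largest element of $V$ that does not exceed
$$\min_{\tau\le u\le t}(1+u^{\varepsilon/2-1})\phi^u.$$
It exists because $\phi^u\ge\min V$. By (2), $\phi(A^t)\le v_t$. The sequence $v_t$ is nonincreasing, so it is constant on at least $J$ of the rounds.

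Suppose the system has not split by time $s^\Lambda$. Let $[u,u_4]$ be a round on which $v_t=v$, where $u_i=u^{(1+\theta)^i}$. We check (4) for $t\in[u_1,u_4]$.

- We have $\phi(A^t)\le v$, and the small-cost case gives $\phi^t\ge1/(100n^2)$.
- Since $\phi^u\le Ks^2\le Ku$ and $\theta b=4$, Lemma 3 gives $\phi^t-v\le Kt^{\varepsilon/2-1}$.
- The definition of $v_t$ gives $v-\phi^t\le Kt^{\varepsilon/2-1}$.
- Applying (2) between $t$ and $u_4$ now gives $\sum_{j=t}^{u_4-1}\eta_j\Gamma_j\le Kt^{\varepsilon/2-1}$.

So the round is a plateau. A permanent cluster would split the system. By Lemma 5, w.o.p. failure to split therefore implies that $\mathcal E$ occurs in at least $J$ rounds. Each of these events is determined at the end of its round. By successive conditioning, the probability that $J$ of them occur is at most $2^{N+J}(Ks^{-\kappa})^J$.

This proves the bound with $q=\kappa J$. For $b\ge1$, the number $\kappa$ is bounded below and $\Lambda_1\le\exp(16(N+J)/b)$ is bounded above, both independently of $c'$. So $\Lambda$ stays bounded and $q\to\infty$. ∎

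## Appendix C: proofs of Theorem 1, Theorem 2 and Proposition 2

### Proof of Theorem 1

**The tail of $T$.** We show by induction on $\ell$ that a system with at most $\ell$ centroids, started at time $s$, has a constant clustering from time $s^{\Lambda^\ell}$ on, except with probability $Ks^{-q}$. This is clear for $\ell=1$.

For a system with at least two centroids, apply Proposition 1. After a split, each of the two parts coincides with a system that has fewer centroids and starts at time $s^\Lambda$ from the current positions. There are at most $2^{n+k}$ such systems, and each is defined whether or not the split occurs. Apply the induction hypothesis to all of them, conditionally on $F_{s^\Lambda}$, and take a union bound. This completes the induction.

Now regard Algorithm 1 as a system started at time $\lfloor t^{1/\Lambda^k}\rfloor$. This gives the tail bound with $\gamma=q/\Lambda^k$, which tends to infinity with $c'$.

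**The limit.** On $\{T\le s\}$, the centroids of the nonempty clusters of $A^s$ follow these clusters from time $s$, and the other centroids do not move. Condition on $F_s$. Let $\mu_r$ be the mean of $A_r^s$. If this cluster is empty, let $\mu_r=c_r^s$ and $w_r^t=0$. By (3) and Lemma 4(a), w.o.p. the event $T\le s$ implies $c_r^t\to\mu_r$ for all $r$.

Suppose $x\in A_r^s$ and $j\ne r$ satisfy $\|x-\mu_j\|=\|x-\mu_r\|>0$. Define $L_t$ as for a test, so that $\sigma>0$. On $R\cap\{T\le s\}$,
$$0\le\|x-c_j^t\|^2-\|x-c_r^t\|^2=L_t+O\big(t^{-a}+t^{-1}\ln^2t\big),$$
where the constant may now depend on $s$, $X$ and $C^s$. Since $a>1/2$, this forces $L_t\ge-\kappa\sigma\sqrt{\eta_t}$ for all large $t$. Letting $u'\to\infty$ in Lemma 4(b) shows that this has probability zero on $R$.

Let $s\to\infty$. Since $T<\infty$ almost surely, the convergence and the absence of ties at positive distance hold almost surely.

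Finally, if a point is tied at distance zero, then two centroids coincide. Every point of its cluster is then tied, so that cluster has cost zero. Hence the points of clusters with positive cost keep their nearest centroids for all $C$ near $C^\infty$. By (1), these points alone contribute at least $\phi^\infty$ to $\phi(C)$. Thus $C^\infty$ is a local minimizer. ∎

### Proof of Theorem 2

Fix $s\ge1$. Let $z_r$ start at $c_r^s$ and follow $A_r^s$, for each nonempty cluster, and put
$$\Delta_t=\sum_rn_r\|z_r^t-\mu(A_r^s)\|^2 .$$
By convexity, $\Delta_t\le n\phi^s$. By (1),
$$\phi^t-\phi^\infty=\Delta_t\quad\text{and}\quad A^\infty=A^s\qquad\text{on }\{T\le s\},\text{ for }t\ge s.\tag{16}$$

Fix a nonempty cluster $A_r^s$, and let $\phi_r$ be its cost about its mean. Put $y_t=n_rE[\|z_r^t-\mu(A_r^s)\|^2\mid F_s]$. Conditioning on the number of samples in the cluster gives
$$y_{t+1}=\big(1-p(n_r)(2\eta_t-\eta_t^2)\big)y_t+\eta_t^2h(n_r)\phi_r .$$
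Let $H_r$ be the $r$-th term of $H(A^s)$. Then $y_t-H_r/t$ satisfies the same recursion with the last term replaced by $O(\phi_rt^{-3})$. The product of the multipliers from $u$ to $t$ is at most $K(u/t)^{2a}$. Summing over $r$, we obtain for $t\ge s$
$$\Big|E[\Delta_t\mid F_s]-\frac{H(A^s)}t\Big|\le K\phi^s\Big((s/t)^{2a}+t^{-2a}\sum_{j=s}^tj^{2a-3}\Big).\tag{17}$$

By Lemma 2 and Fatou's lemma, each of $\phi^t$, $\phi^\infty$, $\Delta_t$, $H(A^s)$ and $H(A^\infty)$ has second moment at most $K(\phi^0)^2$.

*Part (a).* By Theorem 1, choose $s\le K\delta^{-1/\gamma}$ with $\Pr(T>s)\le\delta/2$. Put
$$G(A^*)=\{T\le s,\ A^\infty=A^*\},$$
and discard those events whose probability is below $\delta/(2k^n)$. The remaining events have total probability at least $1-\delta$.

Since $a>1/2$, (16) and (17) give
$$E\big[|\phi^t-\phi^\infty|\,\mathbf 1\{T\le s\}\big]\le K\phi^0s/t$$
for $t\ge s$. For $t<s$ the same bound follows from the moment estimates. Dividing by $\Pr(G(A^*))$ proves (a).

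*Part (b).* Choose $c_0$ so that $\gamma\ge8$ and $a\ge2$ for all $c'\ge c_0$. Take $s=\lceil\sqrt t\rceil$. The right side of (17) is then at most $K\phi^st^{-2}$. By Cauchy–Schwarz, the event $\{T>s\}$ contributes at most $K\phi^0s^{-\gamma/2}\le K\phi^0t^{-2}$ to the expectation of each of the five variables above. Together with (16), this proves both statements. ∎

### Proof of Proposition 2

*Part (a).* Take $n-1$ copies of $0$ and the point $1$, with seeds $0$ and $3/4$. The clustering never changes, and
$$\phi^t=\frac1{16}\prod_{j<t}(1-\eta_jI^j)^2,$$
where the $I^j$ are independent Bernoulli variables with mean $p$. The series $\sum\eta_j(I^j-p)$ converges almost surely, and $\sum\eta_j^2<\infty$. Hence $t^{2a}\phi^t$ has a positive finite limit. So $\phi^\infty=0$, and the claim follows from $2a<1$.

*Part (b).* We build a chain of tied stationary solutions. Put $x_1=-1$ and
$$S_j=x_1+\dots+x_j,\qquad\alpha_j=\frac{S_j}j,\qquad\beta_j=-\frac{S_j}{n-j}.$$
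Define $x_{j+1}=(\alpha_j+\beta_j)/2$ for $1\le j\le n-2$, and $x_n=-S_{n-1}$. The points sum to zero, so $\alpha_j$ and $\beta_j$ are the means of the first $j$ and the last $n-j$ points.

For $j\le n-2$ we have $S_{j+1}=S_j\big(1+\frac1{2j}-\frac1{2(n-j)}\big)$, so $S_1,\dots,S_{n-1}$ are negative. Hence $\alpha_j<x_{j+1}<\beta_j$ for $j\le n-2$. It follows that $\alpha_j$, $\beta_j$ and $x_j$ are all strictly increasing.

Use the seeds $x_1$ and $x_2$. Then $x_1\le c_1^t<c_2^t\le x_n$ at all times. So $A^t$ is always one of the clusterings $A(j)$, $1\le j\le n-1$, that put the first $j$ points on the left.

For $j\le n-2$, the point $x_{j+1}$ is tied between the two means of $A(j)$. Moving it to the left cluster and recentering lowers the cost, so $\phi(A(j+1))<\phi(A(j))$. By Theorem 1, the ties also imply that $A^\infty=A(n-1)$ almost surely.

For $j\le n-2$, say that the run is *behind $j$* at time $t$ if $c_1^t\le\alpha_j$ and $c_2^t<\beta_j$. In that case $A^t=A(i)$ for some $i\le j$, and so $\phi^t-\phi^\infty\ge1/K$.

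Let $y_t$ be $\alpha_j-c_1^t$ or $\beta_j-c_2^t$. While the run is behind $j$, the current means are at most $\alpha_j$ and $\beta_j$, so
$$y_{t+1}\ge(1-\eta_t)y_t+\eta_t\xi_t .$$
Here $\xi_t$ is the mean of the current cluster minus its sample mean, or zero if the cluster is not sampled. It is a bounded martingale difference.

Start at a time $u$ when the run is behind $j$, and divide by $P_t=\prod_{i=u}^{t-1}(1-\eta_i)$. Up to and including the first time the run is not behind $j$,
$$y_t/P_t\ge y_u+U_t,\qquad U_t=\sum_{i=u}^{t-1}\frac{\eta_i\xi_i}{P_{i+1}} .$$
The process $U_t$ is a martingale with
$$E[U_t^2\mid F_u]\le\frac K{u+1}\Big(\frac{t}{u+1}\Big)^{2c'}.$$

First take $j=1$ and $u=0$. While the run is behind $1$, the left centroid stays at $x_1$, so only $y_t=\beta_1-c_2^t$ matters. Let $\chi$ be the first time at which $y_0+U_t\le0$. Optional stopping and Cauchy–Schwarz give
$$y_0^2\le\Pr(\chi>s)\,(y_0^2+EU_s^2).$$
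So the run is behind $1$ at time $s$ with probability at least $s^{-2c'}/K$.

Next suppose the run is behind $j-1$ at a large time $u$. Then both quantities $y_u$ defined with $j$ are at least $1/K$. At time $u^{1+1/(4c')}$ the variance of $U$ is at most $Ku^{-1/2}$. By Kolmogorov's inequality, the run is still behind $j$ at that time with conditional probability at least $1/2$.

Apply this for $j=2,\dots,n-2$, and put $\varrho=(1+1/(4c'))^{n-3}$. For every large $s$ we obtain a deterministic time $t\ge s^{\varrho}$ with
$$E|\phi^t-\phi^\infty|\ge s^{-2c'}/K.$$
Since $\ln(1+1/(4c'))>1/(4c'+1)$, the assumption on $n$ gives $\varrho>2c'$. Letting $s\to\infty$ proves (b). ∎

## Appendix D: an auxiliary lemma

The following is a standard gambler's-ruin estimate.

**Lemma 6.** Let $M_0=0,M_1,\dots,M_\ell$ be a martingale whose increments are at most $\beta$ in absolute value, and let $\langle M\rangle$ be its predictable quadratic variation. Then for every $Q>0$,
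$$\Pr\Big(\max_iM_i\le\beta,\ \langle M\rangle_\ell\ge Q\Big)\le6\beta/\sqrt Q .$$

**Proof.** We may assume $2\beta<\sqrt Q$. Let $U_i=2\beta-M_i$. Let $\chi$ be the first $i$ at which $U_i<\beta$, or $U_i\ge\sqrt Q$, or $i=\ell$. Then $0\le U_\chi\le2\sqrt Q$ and $EU_\chi=2\beta$. Consequently
$$\Pr(U_\chi\ge\sqrt Q)\le2\beta/\sqrt Q,\qquad E\langle M\rangle_\chi\le EU_\chi^2\le4\beta\sqrt Q .$$
On the event in the statement, either $U_\chi\ge\sqrt Q$ or $\langle M\rangle_\chi\ge Q$. Markov's inequality completes the proof. ∎
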